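# On the Number of Active Lags and the Complexity of Masked LABS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-energy feasibility for LABS with input-dependent supports has been classified by the number of terms in a row. That classification is the same for arbitrary pair groups, masked lag diagonals and contiguous windows. We study instead the number $m$ of nonempty rows, and find that support geometry now matters. Zero-energy Pair-Set-LABS is NP-complete for $m=1$, whereas the minimum energy of a length-$N$ Masked-LABS instance is computable in time $2^{2^{O(m)}}N^{O(1)}$. Zero-energy Masked-LABS is NP-complete for $m=O(\log N)$, so the double exponential is optimal unless 3-SAT is solvable in time $2^{n^{o(1)}}$. When lengths, lags and window endpoints are written in binary, zero-energy feasibility is NEXP-complete for contiguous windows but lies in NP for complete lags. The last statement follows from an exact criterion for selected-lag complementary pairs of length at least $4000m^8$.

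**Keywords** Low autocorrelation binary sequences · Parameterized complexity · NEXP-completeness · Complementary pairs

## 1 Introduction

The Low Autocorrelation Binary Sequences (LABS) problem is to minimize the sum of the squared aperiodic autocorrelations of a sequence of $N$ signs [1,2]. Cruz-Santos [3] introduced a hierarchy of variants in which the input determines the pair products in each squared sum, or *row*. A row may be an arbitrary set of pairs, a subset of one lag diagonal, a contiguous window on one diagonal, or a complete diagonal. In each of the first three geometries, zero-energy feasibility is in P when rows have at most three terms and NP-complete when they may have four.

Row cardinality therefore does not detect the lag structure at all. The reductions of [3] spend new rows on every constraint of the source instance, so they also say nothing about instances with a few long rows. Such instances are natural in sequence design, where one may need to suppress only a few sidelobes of a long code. This leads to the question of the present paper: how many active lags does hardness require, and does the answer depend on the support geometry?

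### 1.1 Related work

Liers et al. [4] give an algorithm for a LABS-type model of bounded interaction range. We bound the number of lags and leave their sizes unrestricted. Jeevanesan and Jung [5] prove NP-hardness of a binary phase-mask problem with a related quartic objective, in which a full target spectrum is part of the input.

A row vanishes exactly when the spins define a cut containing half of its edges. Kühn and Osthus [6] study cuts that contain approximately half of the edges, or more, of several graphs at once. Dailly, Hansberg and Ventura [7] discuss the complexity of cutting exactly half of the edges of one graph. To obtain exact simultaneous equalities, we combine the linear-algebra rounding of Beck–Fiala and Bárány–Grinberg [8,9] with gadgets reserved in advance, as in the absorbing method [10].

Deriving a doubly exponential lower bound from a reduction with a logarithmic parameter follows the pattern of Cygan, Pilipczuk and Pilipczuk [11]. NEXP-hardness caused by shifts written in binary is known for periodically specified formulas [12] and bit-vector logic [13], and Appendix B adapts that idea. The additional difficulty here is that each lag can be used only once and its row must sum to zero.

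Complementary pairs whose selected lags form an initial interval are the Z-complementary pairs [14]. The obstruction for odd lengths in Section 6 is the familiar one from that theory [15]. Our criterion applies to arbitrary lag sets, but it does not reach the extremal regime studied, for example, in [16].

### 1.2 Contributions and organization

We first show that a single unrestricted pair group already gives NP-completeness. Under the lag-diagonal restriction, by contrast, sufficiently long rows obey no constraint other than a linear system over $\mathbb F_2$. This yields an algorithm that is doubly exponential in $m$ and polynomial in $N$.

The double exponential comes from chains of rows of geometrically increasing length. We show that $O(\log H)$ windows can force a block of $H$ equal spins. Such a block gives NP-completeness of Masked-LABS with logarithmically many lags, and NEXP-completeness of the single-window problem in binary encoding.

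Complete lags behave differently. We solve the selected-lag complementary-pair problem (SLCP) of [3] whenever the length is at least $4000m^8$. Its complexity for unrestricted $m$ remains open. Table 1 collects the results.

**Table 1.** Zero-energy feasibility with $m$ nonempty rows. The compact encoding is defined in Section 2.1.

| Formulation | Encoding | Upper bound | Lower bound |
|---|---|---|---|
| Pair-Set-LABS | explicit | in NP | NP-hard for $m=1$ |
| Masked-LABS | explicit | time $2^{2^{O(m)}}N^{O(1)}$ | NP-hard for $m\le\varepsilon\log_2N$, any fixed $\varepsilon>0$ |
| Single-window | compact | in NEXP | NEXP-hard |
| Complete-lag | compact | in NP; time $2^{O(m^8)}(\log N)^{O(1)}$ | none proved |

Section 2 fixes notation. Sections 3 to 6 treat the four geometries in order of increasing restriction, and Section 7 concludes. Two auxiliary lemmas are proved in the appendices.

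## 2 Preliminaries

Let $\mathbb S:=\{-1,+1\}$, let $[\![i,j]\!]$ be the set of integers from $i$ to $j$, and let $V_N:=[\![1,N]\!]$. A *row* is a nonempty set of edges on $V_N$. For rows $G_1,\dots,G_m$ and $s\in\mathbb S^N$, put

$$c_j(s):=\sum_{\{u,v\}\in G_j}s_us_v,\qquad c(s):=(c_1(s),\dots,c_m(s)),\qquad E(s):=\sum_{j=1}^m c_j(s)^2 .$$

*Zero-energy feasibility* asks whether $E(s)=0$ for some $s$. The four formulations of [3] are as follows.

- In *Pair-Set-LABS* the rows are arbitrary.
- In *Masked-LABS* each row consists of edges $\{i,i+k\}$ with a common lag $k$, and different rows have different lags. These lags are called *active*, and the family of rows is a *mask*.
- In *single-window* Masked-LABS each row is a *window* $(k,a,D)$, that is, the set of lag-$k$ edges with $i\in[\![a,a+D-1]\!]$.
- In *complete-lag selection* each row contains all edges of its lag, so its sum is the autocorrelation $C_k(s):=\sum_{i=1}^{N-k}s_is_{i+k}$.

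The rows of a mask are edge-disjoint, and each is a disjoint union of paths. Their union is thus a simple graph of maximum degree at most $2m$. We write $\Gamma[Z]$ for a set $Z$ of positions together with its neighbors in this graph.

The *signature* $\sigma(v)\in\mathbb F_2^m$ of a position $v$ lists the parities of its degrees in $G_1,\dots,G_m$. Flipping $s_v$ changes each incident product by $\pm2$. Hence, if $s'$ is obtained from $s$ by flipping the spins in $Z$, then

$$c(s')\equiv c(s)+2\sum_{v\in Z}\sigma(v)\pmod 4. \tag{1}$$

Negation $s_i\mapsto-s_i$ and alternation $s_i\mapsto(-1)^is_i$ preserve the energy of a mask. In constructions we allow nonpositive positions, with the understanding that all positions are translated into $V_N$ at the end.

### 2.1 Encoding and complexity

The *explicit encoding* is that of [3]: $N$ is unary and all selected edges are listed. Zero-energy feasibility then belongs to NP, with $s$ as certificate. We use this encoding in Sections 3 and 4.

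Windows and complete lags also have a *compact encoding*. It lists $N$ and the triples $(k,a,D)$, or $N$ and the active lags, in binary. Its length is $O(m\log N)$, so it charges for rows and not for terms. All reductions are polynomial-time many-one reductions, and NEXP denotes nondeterministic time $2^{n^{O(1)}}$.

We use three known hard problems.

- *Simple Max-Cut* asks whether a simple graph has a cut with at least $K$ edges. It is NP-complete [17].
- *2-2 Set Splitting* asks, given four-element subsets $S_1,\dots,S_q$ of $[\![1,n]\!]$, for $x\in\mathbb S^n$ with $\sum_{v\in S_a}x_v=0$ for every $a$. It is NP-complete [18].
- *Tiling* has as input a finite set $\mathcal T$, relations $\mathcal H,\mathcal V\subseteq\mathcal T^2$, a tile $\theta_0\in\mathcal T$, and an integer $n\ge2$ in binary. It asks for a labeling of the $n\times n$ grid by tiles, with $\theta_0$ in the first cell, horizontally consecutive pairs in $\mathcal H$, and vertically consecutive pairs in $\mathcal V$. It is NEXP-complete [19, Chapter 20].

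## 3 Pair-Set-LABS

Without the lag restriction, bounding the number of rows does not help.

**Proposition 3.1 (One group).** *Zero-energy feasibility for Pair-Set-LABS is NP-complete for $m=1$.*

*Proof.* Take a Simple Max-Cut instance with $e$ edges and $1\le K\le e$. Put $x_0:=2e+2K+2$ and $n:=x_0^2-4K$. Then $n$ is even and $n\ge x_0$. The single group is the disjoint union of the source graph, $e$ isolated edges, and a clique on $n$ vertices.

The first two parts contribute a value in $[-2e,2e]$. This value is $-2K$ exactly when $e+K$ of their edges are cut, which is possible if and only if the source graph has a cut of size at least $K$.

If the spins of the clique sum to $x$, the clique contributes
$$\tfrac12(x^2-n)=2K+\tfrac12(x^2-x_0^2).$$
Here $x$ is even, and $x=x_0$ is attainable. If $|x|\ne x_0$, the last term has magnitude at least $2x_0-2>2e+2K$, so the total cannot vanish. Hence zero energy is attainable exactly for YES-instances of the source problem. ∎

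## 4 Masked-LABS

### 4.1 Long rows

We show that the congruence (1) is the only restriction on small values of long rows, even when some spins are fixed. We need the following standard lemma [8,9].

**Lemma 4.1 (Balancing).** *Any vectors $a_1,\dots,a_n\in[-4,4]^m$ admit signs $x_i\in\mathbb S$ with $\|\sum_i x_ia_i\|_\infty\le4m$.*

*Proof.* A vertex of the nonempty polytope $\{x\in[-1,1]^n:\sum_i x_ia_i=0\}$ has at most $m$ coordinates outside $\mathbb S$. Round each of them to a nearest sign. ∎

**Theorem 4.2 (Long rows).** *Let $G_1,\dots,G_m$ be the rows of a mask, and let $W\subseteq V_N$ satisfy*
$$|G_j|\ge 6j\,(|W|+300m^6)\qquad\text{for all } j\in[\![1,m]\!]. \tag{2}$$
*Let $s^0\in\mathbb S^N$ and $\tau\in[\![-2,2]\!]^m$ satisfy $\tau\equiv c(s^0)\pmod4$. Then some $s\in\mathbb S^N$ agrees with $s^0$ on $W$ and has $c(s)=\tau$.*

*Proof.* Give the positions in $W$ their values from $s^0$. Choose $T\subseteq V_N\setminus W$, with $|T|\le m$, whose signatures form a basis of the span of $\{\sigma(v):v\notin W\}$. Let $e_j$ denote the $j$th unit vector.

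*Reserved edges.* Choose $84m^4$ edges from each row, one at a time. Each new edge must avoid $W$, $\Gamma[T]$, the endpoints of earlier chosen edges, and the neighbors of those endpoints. At most
$$|W|+(2m+1)(m+168m^5)\le|W|+507m^6$$
positions are excluded at any time. Each lies on at most two edges of $G_j$, so (2) guarantees that the choice is possible.

In each chosen edge, call one endpoint the *center* and the other its *partner*. Centers are pairwise nonadjacent, and a partner is adjacent to no center except its own. Let $Q$ consist of $W$, the centers, and all neighbors of centers. Then
$$|Q|\le|W|+252m^6,\qquad Q\cap T=\varnothing .$$

*Switches.* Give the value $+1$ to every neighbor of a center outside $W$. For a center $v$, let $\varphi(v)\in[\![-2,2]\!]^m$ have as its $i$th coordinate the sum of the spins adjacent to $v$ in $G_i$.

Divide the centers chosen from $G_j$ into $14m^2$ groups of size $6m^2$. The vectors $\varphi(v)$ of one group have at most $(24m^2+1)^m<2^{6m^2}$ different subset sums. Two subsets therefore have the same sum. Their difference gives a nonempty subset $Z$ of the group and signs $\epsilon_v$ with
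$$\sum_{v\in Z}\epsilon_v\varphi(v)=0 .$$

Pick $v_0\in Z$ and change the value of its partner to $-1$. This subtracts $2e_j$ from $\varphi(v_0)$ and affects no other center. Set $s_v:=\eta\epsilon_v$ for $v\in Z$, where $\eta\in\mathbb S$, and give the remaining centers of the group the value $+1$. The edges meeting $Z$ now contribute $-2\eta\epsilon_{v_0}e_j$ to $c$. Flipping all of $Z$ therefore adds $4\eta\epsilon_{v_0}e_j$ to $c$.

Choose $\eta$ so that $7m^2$ of the groups of $G_j$ can add $4e_j$ and the other $7m^2$ can add $-4e_j$. We call the sets $Z$ *switches*. Their effects are independent of one another and of all spins outside $Q$. Every spin in $Q$ has now been assigned.

*Offsets.* Let $o_j$ be the contribution of the edges of $G_j$ with both endpoints in $Q$. Since $G_j$ is a forest, $|o_j|\le|Q|$. For $j=1,\dots,m$ in order, choose $|o_j|$ edges of $G_j$, so that all edges chosen in this step are vertex-disjoint and avoid $Q$. While $G_j$ is being processed, at most $(2j+1)|Q|$ positions are unavailable. They meet at most $6j|Q|<|G_j|$ edges of $G_j$, so this choice is also possible.

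Require each of these $|o_j|$ edges to have product $-\operatorname{sign}(o_j)$. Partition $V_N\setminus Q$ into *parts*, consisting of these pairs and of singletons. Every part has two permitted assignments, which are negatives of each other. Under any permitted assignments, the edges inside $Q$ and inside parts together contribute zero to $c$.

*Balancing.* A part is adjacent to at most $4m$ other parts. Color the parts with at most $5m$ colors so that adjacent parts have different colors, and process the color classes in order.

For a part $P$ of the current class, its edges to $Q$ and to earlier classes contribute $\pm a_P$ for some $a_P\in[-4,4]^m$. The sign is determined by the assignment of $P$. By Lemma 4.1, the class can be assigned so that its total contribution has norm at most $4m$. Every edge not lying inside $Q$ or inside a part is counted exactly once. We obtain a sequence $s^1$ that agrees with $s^0$ on $W$ and satisfies $\|c(s^1)\|_\infty\le20m^2$.

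*Correction.* By (1) and the choice of $T$, flipping a suitable subset of $T$ in $s^1$ gives a sequence $s^2$ with $c(s^2)\equiv c(s^0)\equiv\tau\pmod4$. No spin of $Q$ changes, and
$$\|c(s^2)-\tau\|_\infty\le20m^2+4m+2\le28m^2 .$$
Each coordinate of $c(s^2)-\tau$ can thus be removed with at most $7m^2$ switches. Switches avoid $W$, so the resulting sequence has the required properties. ∎

Taking $W=\varnothing$ and applying (1) to the all-ones sequence gives an explicit criterion.

**Corollary 4.3.** *Suppose that each of the $m$ rows of a mask has at least $1800m^7$ terms. Zero energy is attainable if and only if every $|G_j|$ is even and the vector $(|G_j|/2\bmod2)_j$ lies in the $\mathbb F_2$-span of the signatures.*

### 4.2 Fixed-parameter tractability

For a general mask, we enumerate the spins of the short rows and apply Theorem 4.2 to the others. The factor $j$ in (2), in place of $m$, keeps the number of enumerated spins at $2^{O(m)}$.

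**Theorem 4.4 (Few active lags).** *The minimum energy of a Masked-LABS instance with $m$ active lags can be computed in time $2^{2^{O(m)}}N^{O(1)}$. In particular, it can be computed in polynomial time when $m\le\frac14\log_2\log_2N$.*

*Proof.* *Short and long rows.* Order the rows by nondecreasing size and put
$$w_\ell:=300m^6+2\sum_{i\le\ell}|G_i| .$$
Start with $\ell=0$. While there is $j\in[\![1,m-\ell]\!]$ with $|G_{\ell+j}|<6jw_\ell$, replace $\ell$ by $\ell+j$. In such a step,
$$w_{\ell+j}\le(1+12j^2)\,w_\ell\le13^jw_\ell .$$
At termination we therefore have $w_\ell\le300m^6\,13^m$.

Call $G_1,\dots,G_\ell$ *short* and the other rows *long*. Let $W$ be the set of endpoints of edges in short rows. Then $|W|+300m^6\le w_\ell$. By the stopping rule, the mask formed by the long rows satisfies (2).

*Enumeration.* Let $\|z\|_4$ be the distance from an integer $z$ to $4\mathbb Z$, and define
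$$\widehat E(s):=\sum_{j\le\ell}c_j(s)^2+\sum_{j>\ell}\|c_j(s)\|_4^2 .$$
Clearly $\widehat E(s)\le E(s)$. By Theorem 4.2, for every $s^0$ there is an $s$ with $E(s)=\widehat E(s^0)$. Hence $E$ and $\widehat E$ have the same minimum.

The value $\widehat E(s)$ depends only on the spins in $W$ and on the long-row sums modulo $4$. By Gaussian elimination, find a set $T$ of at most $m$ positions outside $W$ whose long-row signatures span those of all positions outside $W$. By (1), every value of $\widehat E$ is taken at a sequence equal to $+1$ outside $W\cup T$. It suffices to evaluate these $2^{|W|+|T|}$ sequences.

Finally, $|W|+|T|\le300m^6\,13^m+m$. This is $O(\log N)$ when $m\le\frac14\log_2\log_2N$, because $13<2^4$. ∎

### 4.3 Logarithmically many lags

A zero-sum row in which half of the products are known determines the other half. Repeating this doubles a known block at constant cost.

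**Lemma 4.5 (Step mask).** *For every power of two $H\ge2$, there is a single-window mask $\mathcal S_H$ on $[\![1-2H,5H+1]\!]$ with the following properties.*

1. *It has $2\log_2H+4$ active lags. All are at most $5H+1$, and none is divisible by $5$.*
2. *A sequence has zero energy on $\mathcal S_H$ if and only if, up to negation and alternation,*
$$s_i=+1\ \ (1-2H\le i\le0),\qquad s_i=-1\ \ (1\le i\le3H),\qquad s_{5H}=-s_{5H+1}. \tag{3}$$
3. *Its compact encoding is computable in time polynomial in $\log H$.*

The proof is in Appendix A. Once the block (3) is available, four more lags suffice for hardness.

**Theorem 4.6 (Logarithmic NP-completeness).** *For every fixed $\varepsilon>0$, zero-energy feasibility for Masked-LABS is NP-complete on instances with $m\le\varepsilon\log_2N$. Moreover, an algorithm for zero-energy Masked-LABS running in time $2^{2^{o(m)}}N^{O(1)}$ would solve 3-SAT formulas of size $n$ in time $2^{n^{o(1)}}$.*

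*Proof.* Take a 2-2 Set Splitting instance with universe $[\![1,n]\!]$ and sets $S_1,\dots,S_q$, where $q\ge1$. List the six pairs contained in each set, retaining repetitions, as $(u_c,v_c)$ for $c\in[\![1,p]\!]$, where $p:=6q$. For $x\in\mathbb S^n$,
$$2q+\sum_{c=1}^px_{u_c}x_{v_c}=\frac12\sum_{a=1}^q\Bigl(\sum_{v\in S_a}x_v\Bigr)^2. \tag{4}$$

*Construction.* Put $w:=2p+1$ and $\Lambda:=5w(2n+2)$, and let $H$ be the least power of two with $H\ge2\Lambda$. For $i\in[\![0,2n+1]\!]$ and $j\in[\![0,2p]\!]$, define the positions
$$X(i,j):=6H+5(iw+j),\qquad Y(i,j):=X(i,j)+\Lambda .$$
They are pairwise distinct and lie in $[\![6H,7H]\!]$. Add to $\mathcal S_H$ the following four rows, in which $c$ ranges over $[\![1,p]\!]$.

| Lag | Edges | Offset $d$ |
|---|---|---|
| $5$ | $\{X(2v,j),X(2v,j+1)\}$, for $v\in[\![1,n]\!]$ and $0\le j<2p$ | $2pn$ |
| $5w$ | $\{Y(i,2c),Y(i+1,2c)\}$, for $0\le i\le2n$ | $p(2n+1)$ |
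| $\Lambda$ | $\{X(2u_c,2c),Y(2u_c,2c)\}$ | $p$ |
| $\Lambda+5w$ | $\{X(2v_c,2c),Y(2v_c+1,2c)\}$ | $2q$ |

To each row, also add the $d$ edges of its lag that start at $1-2H,\dots,d-2H$. Since $d\le\Lambda$ and the lag is at most $2\Lambda$, these edges lie in $[\![1-2H,0]\!]$. Under (3) they contribute exactly $d$. The four lags are distinct multiples of $5$, so the result is a mask.

*Soundness.* Suppose the energy is zero. By Lemma 4.5 we may assume (3). In each of the first three rows, the offset equals the number of edges listed in the table. All of those edges therefore have product $-1$. Writing $x_v:=s_{X(2v,0)}$, we obtain
$$s_{X(2v,j)}=(-1)^jx_v,\qquad s_{Y(i,2c)}=(-1)^{i+1}x_{u_c}. \tag{5}$$
The sum of the fourth row is then the left side of (4). It vanishes, so $x$ splits every set.

*Completeness.* Given a splitting $x$, assign spins according to (3) and (5), and assign all other spins arbitrarily. The rows of $\mathcal S_H$ and the first three added rows vanish. The fourth vanishes by (4).

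*Size.* We may take $N=9H=O(nq)$, and $m=2\log_2H+8\le3\log_2N$. Appending unused positions until the length is $N^{\lceil3/\varepsilon\rceil}$ proves the first statement.

For the second statement, compose the construction with a reduction from 3-SAT to 2-2 Set Splitting. A formula of size $n$ gives $N=n^{O(1)}$ and $m=O(\log n)$, so the assumed running time is $2^{n^{o(1)}}$. ∎

## 5 Contiguous supports

The last four rows in Theorem 4.6 list the source instance term by term. A window carries only $O(\log N)$ bits and cannot do this. It can, however, compare two exponentially long words.

### 5.1 Word systems

For words $X,Y$ over $\mathbb S$, let $\operatorname{pre}_dX$ and $\operatorname{suf}_dX$ denote the prefix and suffix of length $d$. When the lengths agree, let $\langle X,Y\rangle$ denote the inner product.

**Definition 5.1 (Word system).** A *word system* has variables $X_1,\dots,X_n$, where $X_a$ ranges over $\mathbb S^{\ell_a}$, and constraints of the forms
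$$\langle\operatorname{pre}_dX_a,\operatorname{pre}_dX_b\rangle=-t\qquad\text{and}\qquad\langle\operatorname{suf}_dX_a,\operatorname{suf}_dX_b\rangle=-t .$$
Here $a<b$, $1\le d\le\min(\ell_a,\ell_b)$ and $0\le t\le d$. Each pair $(a,b)$ occurs in at most one constraint. All numbers are written in binary.

**Lemma 5.2.** *Satisfiability of word systems is NEXP-hard.*

The proof is in Appendix B.

### 5.2 Single-window NEXP-completeness

We store each word between two constant *guards*. A window that extends $t$ positions into a pair of guards then supplies the constant $t$ of a constraint.

**Theorem 5.3 (Compact windows).** *Under the compact encoding, zero-energy feasibility for single-window Masked-LABS is NEXP-complete.*

*Proof.* Since $N$ is at most exponential in the input length, guessing $s$ shows membership in NEXP. For hardness we reduce from word systems.

*Construction.* Let $L$ be the least power of two exceeding every $\ell_a$, and start with $\mathcal S_H$ for $H:=2L$. Put $o_a:=40L\cdot3^a$. The *block* of $X_a$ is the interval $[\![o_a+1,o_a+2L+2\ell_a]\!]$. From left to right it consists of a left guard of length $L$, a data segment of length $\ell_a$, a right guard of length $L$, and a slack segment of length $\ell_a$. The blocks are disjoint from one another and from the positions of $\mathcal S_H$.

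To *compare* two disjoint intervals of equal length means to add the window that joins their corresponding positions. We add three types of windows.

1. For each guard, with first position $g$, and each $p\in\{1,2,4,\dots,L/2\}$, compare $[\![1-p,p]\!]$ with $[\![g,g+2p-1]\!]$.
2. For each $a$, compare $[\![1,2L+2\ell_a]\!]$ with the block of $X_a$.
3. For a prefix constraint, take in each of its two blocks the last $t$ positions of the left guard followed by the first $d$ data positions, and compare these intervals. For a suffix constraint, use the last $d$ data positions followed by the first $t$ positions of the right guard.

*Polynomial size and geometry.* The windows of types 1 and 2 for $X_a$ have lags $o_a+p$, $o_a+L+\ell_a+p$ and $o_a$. These are distinct and lie in $[\![o_a,o_a+3L]\!]$. A window of type 3 has lag within $L$ of $o_b-o_a$.

The positive integers $3^a$ and $3^b-3^a$, for $b>a\ge1$, are pairwise distinct. Each pair $(a,b)$ is used at most once, and the lags of $\mathcal S_H$ are at most $10L+1$. Hence all lags are distinct. There are $O(n\log L+n^2)$ windows, and every number has $O(n+\log L)$ bits.

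*Soundness.* Suppose the energy is zero, and assume (3). A window of type 1 states that the first $p$ spins of a guard have the same sum as the next $p$ spins. By induction on $p$, every guard is constant.

Let $\gamma_a$ and $\gamma_a'$ be the values of the left and right guards of $X_a$. The window of type 2 states that the spins of the block sum to zero. The data and slack contribute at most $2\ell_a<2L$ in magnitude, so $\gamma'_a=-\gamma_a$.

Define $X_a$ to be the data segment multiplied by $\gamma_a$. The window of a prefix constraint has sum
$$\gamma_a\gamma_b\bigl(t+\langle\operatorname{pre}_dX_a,\operatorname{pre}_dX_b\rangle\bigr).$$
Since $\gamma'_a\gamma'_b=\gamma_a\gamma_b$, the same formula holds for suffixes. Thus every constraint is satisfied.

*Completeness.* Given a solution of the word system, impose (3). Fill the block of $X_a$ with $L$ positive spins, the word $X_a$, $L$ negative spins, and the word $-X_a$. The preceding computations show that every window vanishes. ∎

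## 6 Complete-lag selection

For odd $N$, complete-lag selection has zero energy exactly when every active lag is odd [3, Theorem 6.2]. For even $N$, an active odd lag has an odd number of terms and cannot vanish. In the remaining case $N=2h$ and the active lags are $2r$ for $r\in R\subseteq[\![1,h-1]\!]$. By [3, Proposition 6.4], zero energy is then equivalent to feasibility of $\mathrm{SLCP}(h,R)$, which asks for $u,v\in\mathbb S^h$ with
$$C_r(u)+C_r(v)=0\qquad\text{for all }r\in R .$$

Theorem 4.2 does not apply directly, because lags close to $h$ give short rows. We use the freedom in the products $u_iv_i$ to build a mask in which the short rows can be satisfied by hand.

**Theorem 6.1 (SLCP with few lags).** *Let $R\subseteq[\![1,h-1]\!]$ have $m\ge1$ elements, and let $h\ge4000m^8$. Then $\mathrm{SLCP}(h,R)$ is infeasible if and only if $h$ is odd and $R$ contains both $r$ and $h-r$ for some $r$.*

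*Proof.* *The obstruction.* The quantity $C_r(u)+C_{h-r}(u)$ is the cyclic sum $\sum_iu_iu_{i+r}$, with indices modulo $h$. Its $h$ terms have product $1$, so it is congruent to $h$ modulo $4$. The same holds for $v$. If both $r$ and $h-r$ belong to $R$, feasibility therefore requires $2h\equiv0\pmod4$.

From now on, assume that this obstruction is absent. For a coloring $\chi\in\mathbb S^h$, let $G_r$ be the set of edges $\{i,i+r\}$ in $[\![1,h]\!]$ with $\chi_i=\chi_{i+r}$. If $v_i:=\chi_iu_i$, then
$$C_r(u)+C_r(v)=2\sum_{\{i,j\}\in G_r}u_iu_j. \tag{6}$$
We choose $\chi$ first and $u$ afterwards.

*A dividing point.* Put $\rho(r):=\max(r,h-r)$ and $F_0:=\{\rho(r)+1:r\in R\}$. Every $f\in F_0$ satisfies $h/2<f\le h$. Let $W$ consist of $F_0$ and all positions of $[\![1,h]\!]$ whose distance from some element of $F_0$ belongs to $R$. Then $|W|\le3m^2$.

Put $D:=1820m^7$. Choose an integer $a$ with $h/2\le a\le h$ such that:

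- (i) no $r\in R$ satisfies $a-D<r<a$;
- (ii) $a\ne r+r'$ for all $r,r'\in R$;
- (iii) $a-r\notin W$ and $a-r+1\notin W$ for all $r\in R$.

These conditions exclude at most $mD+m^2+6m^3\le1827m^8<h/2$ values, so such an $a$ exists. Call $r\in R$ *large* if $r\ge a$, and *small* otherwise.

*Even rows.* Start with the coloring that is $+1$ on $[\![1,a]\!]$ and $-1$ elsewhere. Writing $z_+:=\max(z,0)$, its number of monochromatic edges at lag $r$ is
$$\beta_r=(a-r)_++(h-a-r)_+ .$$
Note that $\beta_r-\beta_{h-r}=h-2r$.

Recoloring a position $f>h/2$ changes the parity of $|G_r|$ exactly when one of $f-r,f+r$ lies in $[\![1,h]\!]$ and the other does not. This happens exactly when $f>\rho(r)$. We therefore choose $F\subseteq F_0$ with
$$|\{f\in F:f>\rho(r)\}|\equiv\beta_r\pmod2\qquad\text{for all }r\in R .$$
This can be done by deciding the elements $\rho(r)+1$ in decreasing order. Two different lags have the same value of $\rho$ only if they are $r$ and $h-r$. In that case $h$ is even, so $\beta_r\equiv\beta_{h-r}\pmod 2$ and their requirements agree. Let $\chi$ be obtained by recoloring $F$. Every $|G_r|$ with $r\in R$ is now even.

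*Large lags.* Let $r\ge a$. An edge $\{i,i+r\}$ has $i\le h/2$ and $i+r>a$. Thus $\chi_i=+1$, and the edge is monochromatic exactly when $i+r\in F$. Hence
$$G_r=\bigl\{\{f-r,f\}:f\in F,\ f>r\bigr\}.$$
Assign alternating values of $u$ to the elements of $F$ in increasing order, and assign $+1$ to $W\setminus F$. Every left endpoint $f-r$ above lies in $W\setminus F$. The sum over $G_r$ is therefore a sum over an even number of consecutive elements of $F$, and it vanishes. This remains true for any values of $u$ outside $W$.

*Small lags.* If there are no small lags, we are done. Otherwise, consider the mask formed by the rows $G_r$ with $r$ small. By (i),
$$|G_r|\ge\beta_r-2|F|\ge D-2m\ge6m(|W|+300m^6),$$
so (2) holds.

Let $x\in[\![1,a]\!]\setminus W$. Neither $x$ nor any position $x\pm r'$ with $r'\in R$ was recolored. The degree of $x$ in $G_{r'}$ is therefore
$$\mathbf 1[x>r']+\mathbf 1[x\le a-r'] .$$
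For small $r$, condition (iii) lets us use this formula at $x=a-r$ and $x=a-r+1$. By (ii), the first indicator has the same value at both positions. The second changes exactly when $r'=r$. Thus $\sigma(a-r)+\sigma(a-r+1)$ is the unit vector of row $G_r$.

All row sums are even, and the signatures outside $W$ span the whole space. By (1), the assignment on $W$ extends to a sequence whose small-lag sums are all divisible by $4$. Theorem 4.2, with $\tau=0$, gives an extension $u$ for which they all vanish. Equation (6) completes the proof. ∎

**Corollary 6.2 (Compact complete lags).** *Under the compact encoding, zero-energy feasibility for complete-lag selection belongs to NP and is decidable in time $2^{O(m^8)}(\log N)^{O(1)}$. Consequently, the compact single-window problem has no polynomial-time many-one reduction to it.*

*Proof.* The parity conditions at the start of this section, together with Theorem 6.1, decide in polynomial time every instance with $N\ge8000m^8$. For smaller $N$, a spin sequence is a certificate of polynomial length, and there are $2^{O(m^8)}$ sequences to examine. A reduction as in the statement would give $\mathsf{NEXP}=\mathsf{NP}$ by Theorem 5.3, contrary to the nondeterministic time hierarchy theorem [20]. ∎

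## 7 Conclusions

Counting rows reveals an effect of lag geometry that counting terms does not. One arbitrary pair group is enough for NP-completeness. A mask with a fixed number of active lags can be optimized in polynomial time, because its sufficiently long rows are restricted only by congruences modulo $4$.

For masks, the transition to hardness is governed by rows of geometrically increasing length. Zero-energy feasibility is polynomial with up to $\frac14\log_2\log_2N$ active lags and NP-complete with $\varepsilon\log_2N$. Unless 3-SAT is solvable in time $2^{n^{o(1)}}$, the dependence $2^{2^{O(m)}}$ cannot be replaced by $2^{2^{o(m)}}$.

Under the compact encoding, contiguous windows and complete lags are separated without any complexity assumption: the first problem is NEXP-complete and the second lies in NP. We have not optimized the exponents $7$ and $8$ in Corollary 4.3 and Theorem 6.1. The complexity of SLCP with many selected lags, which includes the existence problem for Golay pairs, is not settled here.

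## Appendix A. The step mask

*Proof of Lemma 4.5.* The mask $\mathcal S_H$ consists of the following windows:

- $(1,-1,2)$;
- $(5H-j,\,j,\,2)$ for $j\in\{-1,1,2\}$;
- $(2p,\,1-4p,\,4p)$ and $(3p,\,1-3p,\,6p)$ for $p\in\{1,2,4,\dots,H/2\}$.

The lags are distinct, and properties 1 and 3 are immediate.

Write $b_i:=s_is_{i+1}$. A window $(k,a,2)$ has sum $s_as_{a+k}(1+b_ab_{a+k})$, so it vanishes exactly when $b_{a+k}=-b_a$; this is the Bond NOT gadget of [3].

Suppose all windows vanish. Alternation negates every $b_i$, so we may assume $b_0=-1$, and by negation we may assume $s_0=1$. The first four windows give $b_{-1}=1$, $b_{5H}=-1$ and $b_1=b_2=1$. Hence the following statement holds for $p=1$:
$$s_i=+1\text{ on }[\![1-2p,0]\!],\qquad s_i=-1\text{ on }[\![1,3p]\!]. \tag{7}$$

Assume (7) for some $p\le H/2$. In the window of lag $2p$, the $2p$ edges starting in $[\![1-2p,0]\!]$ have product $-1$. The other $2p$ edges must have product $+1$, so $s_i=+1$ on $[\![1-4p,0]\!]$. In the window of lag $3p$, the $3p$ edges starting in $[\![1-3p,0]\!]$ now have product $-1$. The other $3p$ edges must have product $+1$, so $s_i=-1$ on $[\![1,6p]\!]$. This is (7) for $2p$, and induction gives (3).

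Conversely, under (3) each listed window has equally many positive and negative products. ∎

## Appendix B. Word systems

*Proof of Lemma 5.2.* We reduce from Tiling in three steps, identifying $+1$ with true.

*Interval circuits.* Let $x$ be a single word whose length is given in binary. An *interval constraint* consists of a Boolean circuit $\Phi$ and binary integers $p_1,\dots,p_k,D$. It requires $\Phi(x_{p_1+i},\dots,x_{p_k+i})$ to be true for all $0\le i<D$.

Number the grid cells row by row from $0$ to $n^2-1$. Reserve in $x$ one segment of length $n^2$ for each bit of a tile code, and one further segment for a marker. The entries at offset $i$ give a code $\theta(i)$ and a marker bit $\mu(i)$. Impose the following conditions.

- Every $\theta(i)$ is a valid tile code, and $\theta(0)=\theta_0$.
- $\mu(i)$ is false for $i<n-1$, and $\mu(n-1)$ is true.
- For $i<n^2-n$, we have $\mu(i+n)=\mu(i)$ and $(\theta(i),\theta(i+n))\in\mathcal V$.
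- For $i<n^2-1$, either $\mu(i)$ is true or $(\theta(i),\theta(i+1))\in\mathcal H$.

The marker is true exactly in the last column. These conditions are therefore satisfiable exactly when a tiling exists. They form a constant number of interval constraints, with polynomial-size circuits and $D\le n^2$.

*Not-all-equal constraints.* Let $\mathrm{NAE}(\alpha,\beta,\gamma)$ state that its arguments are not all equal. We replace the circuits by interval constraints that use only NAE.

Append segments $z,z'$ of length $n^2+1$, and require $\mathrm{NAE}(z_i,z_i,z'_i)$ and $\mathrm{NAE}(z_{i+1},z_{i+1},z'_i)$ for $0\le i<n^2$. This makes $z$ constant. NAE constraints are invariant under negating the whole word, so we may assume that $z$ is false.

Write every circuit with NAND gates, and append a segment $g$ of length $D$ for each gate. If the inputs of the gate are the segments $\alpha$ and $\beta$, require
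$$\mathrm{NAE}(\alpha_i,g_i,z_i),\qquad\mathrm{NAE}(\beta_i,g_i,z_i),\qquad\mathrm{NAE}(\alpha_i,\beta_i,g_i)$$
for $0\le i<D$. These hold exactly when $g_i=\neg(\alpha_i\wedge\beta_i)$. For an output gate, also require $\mathrm{NAE}(g_i,z_i,z_i)$, which makes $g_i$ true.

*Inner products.* Let $X,Y$ be distinct word variables, where $Y$ has length $d$. To state that $Y$ is a prefix of $X$, introduce a new variable $Z$ of length $d$ and require
$$\langle\operatorname{pre}_dX,\operatorname{pre}_dZ\rangle=-d,\qquad\langle\operatorname{pre}_dY,\operatorname{pre}_dZ\rangle=-d .$$
Suffixes are expressed in the same way. Any factor of $x$ can thus be copied to a new variable, as a suffix of a prefix. A concatenation $UV$ is a new variable of length $|U|+|V|$ with prefix $U$ and suffix $V$.

For an NAE interval constraint of length $D$, copy its three factors to new variables $U,V,W$. Form the concatenations $UVW$ and $VWU$, and require
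$$\langle UVW,\,VWU\rangle=\sum_{i=1}^{D}(U_iV_i+V_iW_i+W_iU_i)=-D .$$
Each summand equals $3$ when its three spins agree and $-1$ otherwise. The equation therefore holds exactly when the interval constraint does.

Each NAE constraint introduces a constant number of variables, and no pair of variables occurs in two constraints. All lengths have polynomially many bits. We have thus constructed, in polynomial time, a word system that is satisfiable exactly when the tiling exists. ∎

## References

1. J. Bernasconi, Low autocorrelation binary sequences: statistical mechanics and configuration space analysis. *J. Physique* 48 (1987).
2. T. Packebusch, S. Mertens, Low autocorrelation binary sequences. *J. Phys. A* 49 (2016).
3. W. Cruz-Santos, On the support geometry and complexity of LABS. arXiv:2610.27329 (2026).
4. F. Liers, E. Marinari, U. Pagacz, F. Ricci-Tersenghi, V. Schmitz, A non-disordered glassy model with a tunable interaction range. *J. Stat. Mech.* (2010).
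5. B. Jeevanesan, P. Jung, The computational complexity of binary phase-mask design. arXiv:2612.13744 (2026).
6. D. Kühn, D. Osthus, Maximizing several cuts simultaneously. *Combin. Probab. Comput.* 16 (2007).
7. A. Dailly, A. Hansberg, D. Ventura, On the balanceability of some graph classes. arXiv:2003.04804 (2020).
8. J. Beck, T. Fiala, "Integer-making" theorems. *Discrete Appl. Math.* 3 (1981).
9. I. Bárány, V. S. Grinberg, On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41 (1981).
10. V. Rödl, A. Ruciński, E. Szemerédi, A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* 15 (2006).
11. M. Cygan, M. Pilipczuk, M. Pilipczuk, Known algorithms for Edge Clique Cover are probably optimal. *SIAM J. Comput.* 45 (2016).
12. M. V. Marathe, H. B. Hunt III, R. E. Stearns, V. Radhakrishnan, Complexity of hierarchically and 1-dimensional periodically specified problems I: hardness results. *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.* 35 (1997).
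13. G. Kovásznai, A. Fröhlich, A. Biere, Complexity of fixed-size bit-vector logics. *Theory Comput. Syst.* 59 (2016).
14. P. Fan, W. Yuan, Y. Tu, Z-complementary binary sequences. *IEEE Signal Process. Lett.* 14 (2007).
15. X. Li, P. Fan, X. Tang, Y. Tu, Existence of binary Z-complementary pairs. *IEEE Signal Process. Lett.* 18 (2011).
16. P. Kazakov, Z. Liu, A computer search of new OBZCPs of lengths up to 49. arXiv:2402.06081 (2024).
17. M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1 (1976).
18. V. Guruswami, Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica* 38 (2004).
19. C. H. Papadimitriou, *Computational Complexity*. Addison-Wesley (1994).
20. J. I. Seiferas, M. J. Fischer, A. R. Meyer, Separating nondeterministic time complexity classes. *J. ACM* 25 (1978).
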